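# A SHORT PROOF OF THE SHARP ORDER OF APPROXIMATION BY RIDGE FUNCTIONS IN $L_p$-SPACES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Maiorov's theorem: for $d\ge2$, $r>0$, and $1\le q\le p\le\infty$, sums of $n$ ridge functions approximate the Sobolev class $W_p^r$ in $L_q(B^d)$ with an error of exact order $n^{-r/(d-1)}$. The lower bound comes from writing the Fourier coefficients of such a sum on a cube as quotients of two vectors from one fixed space of small dimension. Neither orthogonal polynomials on the ball nor real algebraic geometry is needed.

## 1. Introduction

Let $B^d$ and $\mathbb S^{d-1}$ be the unit ball and the unit sphere of $\mathbb R^d$, and let $\|\cdot\|_q$ be the norm of $L_q=L_q(B^d)$. The approximating set in this paper is
$$R_n=\Big\{\sum_{k=1}^n\varphi_k(a_k\cdot x):\ a_k\in\mathbb S^{d-1},\ \varphi_k\in L_{2,\mathrm{loc}}(\mathbb R)\Big\}.$$
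Its elements are sums of $n$ ridge functions with arbitrary directions $a_k$ and arbitrary real profiles $\varphi_k$.

For a natural number $r$, the Sobolev class $W_p^r$ is the unit ball of the norm
$$\|f\|_p+\sum_{|\rho|=r}\|\mathcal D^\rho f\|_p .$$
For $r=l+\theta$, with an integer $l\ge0$ and $0<\theta<1$, we add to the norm of order $l$ the Slobodetskii seminorms
$$\Big(\int_{B^d}\int_{B^d}\frac{|\mathcal D^\rho f(x)-\mathcal D^\rho f(y)|^p}{|x-y|^{d+\theta p}}\,dx\,dy\Big)^{1/p},\qquad|\rho|=l,$$
which are replaced by Hölder seminorms of order $\theta$ when $p=\infty$. For two sets of functions $W$ and $U$, put
$$e(W,U)_q=\sup_{f\in W}\ \inf_{g\in U}\|f-g\|_q .$$

The order of $e(W_p^r,R_n)_q$ was found by Maiorov [7] for $p=q=2$, and by Gordon, Maiorov, Meyer, and Reisner [3] for $2\le q\le p\le\infty$. In $L_2$, radial functions give another approach to lower bounds [4]. The whole range $1\le q\le p\le\infty$ is the subject of Maiorov's paper [8]. Its lower bound uses a special orthonormal basis of polynomials on the ball. It also uses an estimate from [7], in the tradition of Warren [16], for the number of sign vectors on a polynomial manifold. Geuchen, Salanevich, Schavemaker, and Voigtlaender [2] found a gap in [8] and closed it by replacing the orthogonal projection onto polynomials with a quasi-projection bounded in $L_1(B^d)$. They keep the general scheme of [8] and extend the result to multivariate ridge functions. Theirs is the closest earlier work.

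Our aim is a simpler proof of the main theorem of [8].

**Theorem 1.** *If $d\ge2$, $r>0$, and $1\le q\le p\le\infty$, then*
$$e(W_p^r,R_n)_q\asymp n^{-r/(d-1)}.$$

(The displayed theorem in [8] has $p$ and $q$ interchanged in the hypothesis. The range above is the one in the abstract and the proof of that paper.)

Only one property of ridge sums enters the lower bound. For $s\ge1$, let $Z_s$ be the set of real functions $g\in C^\infty(\mathbb R^d)$ such that $P(\mathcal D)g=0$ for some nonzero real homogeneous polynomial $P$ of degree $s$. The polynomial may depend on $g$.

**Theorem 2.** *If $d\ge2$, $r>0$, and $1\le p\le\infty$, then $e(W_p^r,Z_s)_1\ge cs^{-r}$ for all natural $s$.*

The argument runs as follows. In Section 2, we note that smooth elements of $R_n$ lie in $Z_s$ for some $s\asymp n^{1/(d-1)}$. Integration by parts then shows that most of the cosine coefficients of $g\in Z_s$ in a given box have the form $b(\nu)/Q(\nu)$, where $Q(\nu)>0$ and both $b$ and $Q$ belong to a small linear space independent of $g$. The signs of these coefficients are therefore signs of a vector in a *linear* space, and the directions disappear from the problem. In Section 3, we show that some sign vector is still missed when $g$ is perturbed by a function of small $L_1$-norm. Section 4 turns this vector into a badly approximable function, and Section 5 deduces Theorem 1. The classical facts we need are collected in the Appendix. All are proved there except the inequalities of Bernstein and Jackson, the latter being used only for the upper bound.

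Several ingredients are borrowed. The relation between ridge functions and homogeneous polynomials vanishing at their directions (Lemma 1) goes back to Vostretsov and Kreines [15] and Lin and Pinkus [6]; see also [10]. Obtaining lower bounds by counting sign vectors is the method of [16, 7, 8]. Lemma 3 is a discretized version of the known entropy estimate for the $l_1$-ball in $l_2$ (see [11]). Truncating a trigonometric sum with suitably chosen signs is a device familiar from [5]. The step that we have not seen in work on this problem is Lemma 2, together with its use in Lemma 4.

The letters $c,c_1,\dots$ stand for positive constants depending at most on $d,r,p,q$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

## 2. Fourier Coefficients of Sums of Ridge Functions

Let $\mathcal P_s^d$ be the space of polynomials of degree at most $s$ on $\mathbb R^d$. Homogeneous polynomials will be called forms. The forms of degree $s$ make up a space of dimension $n_s=\binom{s+d-1}{d-1}$. For such a form $P$ and a smooth profile $\varphi$,
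$$P(\mathcal D)\,\varphi(a\cdot x)=P(a)\,\varphi^{(s)}(a\cdot x).\tag{1}$$

**Lemma 1.** *(a) If $n<n_s$, then $R_n$ lies in the closure of $Z_s$ in $L_1(B^d)$.*

*(b) If $n\ge n_s$, then $\mathcal P_s^d\subset R_n$.*

**Proof.** (a) Since $\|\varphi(a\cdot x)\|_1\le c\int_{-1}^1|\varphi|$ for $|a|=1$, it suffices to consider smooth profiles. The $n$ linear equations $P(a_k)=0$ have a nonzero solution among the forms of degree $s$. By (1), the operator $P(\mathcal D)$ annihilates $\sum_k\varphi_k(a_k\cdot x)$.

(b) The evaluations at points of $\mathbb S^{d-1}$ span the dual of the space of forms of degree $s$. Hence we can choose unit vectors $a_1,\dots,a_{n_s}$ such that no nonzero form of degree $s$ vanishes at all of them. Let $j\le s$. The pairing $(P,S)\mapsto P(\mathcal D)S$ is an inner product on the forms of degree $j$. If $P$ is orthogonal to all the powers $(a_k\cdot x)^j$, then $P(a_k)=0$ for all $k$ by (1). Thus $x_1^{s-j}P=0$, and so $P=0$. These powers therefore span the forms of degree $j$, for every $j\le s$. ∎

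We now pass to the cube $T=[0,2\pi]^d$. For a natural number $N$, put
$$\Lambda=\{1,\dots,N\}^d,\qquad m=|\Lambda|=N^d .$$
For a real function $u\in L_1(T)$, which is not assumed to be periodic, we write
$$\|u\|_T=\frac1{(2\pi)^d}\int_T|u|\,dx,\qquad \hat u(\nu)=\frac1{(2\pi)^d}\int_Tu(x)e^{-i\nu\cdot x}dx,\qquad \Phi u=\big(\operatorname{Re}\hat u(\nu)\big)_{\nu\in\Lambda}.$$
Vectors of $\mathbb R^\Lambda$ are regarded as functions on $\Lambda$ and are multiplied pointwise.

**Lemma 2.** *For any natural $s$ and $N$, there is a linear space $\mathcal B\subset\mathbb R^\Lambda$ with $\dim\mathcal B\le3dsN^{d-1}$ and with the following property. To each $g\in Z_s$ there corresponds a vector $Q$ such that*
$$Q\in\mathcal B,\qquad Q\,\Phi g\in\mathcal B,$$
*and $Q(\nu)>0$ for all but at most $sN^{d-1}$ points $\nu\in\Lambda$.*

**Proof.** Let $\mathcal B_k$ be the space of complex functions on $\Lambda$ of the form
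$$\sum_{j=1}^d\sum_{l=0}^k\nu_j^l\,b_{jl}(\nu),\qquad\text{where } b_{jl}\text{ does not depend on }\nu_j .$$
Multiplication by any coordinate of $\nu$ maps $\mathcal B_k$ into $\mathcal B_{k+1}$. Let $\mathcal B$ consist of the real parts of the elements of $\mathcal B_{2s}$. Then
$$\dim\mathcal B\le d(2s+1)N^{d-1}\le3dsN^{d-1}.$$

For a smooth function $u$, integration by parts in $x_j$ gives
$$\widehat{\partial_ju}(\nu)=i\nu_j\hat u(\nu)+b(\nu).$$
The boundary term $b$ does not depend on $\nu_j$, because $e^{-i\nu_jx_j}=1$ at $x_j=0$ and at $x_j=2\pi$. Thus $b\in\mathcal B_0$, and induction on $|\rho|$ yields
$$\widehat{\mathcal D^\rho g}-(i\nu)^\rho\,\hat g\in\mathcal B_{|\rho|}.\tag{2}$$

Let $P$ be a nonzero real form of degree $s$ with $P(\mathcal D)g=0$, and put $Q=P^2$. Then $Q(\mathcal D)g=0$ and $Q(i\nu)=(-1)^sQ(\nu)$. So (2) shows that $Q\hat g\in\mathcal B_{2s}$, and taking real parts gives $Q\,\Phi g\in\mathcal B$. Also $Q\in\mathcal B$, since its degree in $\nu_1$ is at most $2s$. Finally, $Q>0$ outside the zeros of $P$, and by (A.4) at most $sN^{d-1}$ of these lie in $\Lambda$. ∎

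## 3. Sign Vectors of the Perturbed Class $Z_s$

Put $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$. On vectors, $\operatorname{sgn}$ acts coordinatewise. We first replace all perturbations of small $L_1$-norm by a finite set.

**Lemma 3.** *For every $N$ and every $0<\delta<1$, there is a set $H\subset\mathbb R^\Lambda$ of cardinality*
$$|H|\le\delta^{-9^d\delta m}\Big(\frac{1+\delta}{1-\delta}\Big)^{3^dm}$$
*such that, whenever $\|u\|_T\le\delta$, some $h\in H$ satisfies*
$$\sum_{\nu\in\Lambda}\big(\Phi u(\nu)-h(\nu)\big)^2\le3^d\delta.\tag{3}$$

**Proof.** Let $V$ be the de la Vallée-Poussin kernel and let $G$ be the grid of $M=3^dm$ points, both defined in the Appendix. Take for $H$ the set of all vectors
$$h_z(\nu)=\frac1M\sum_{x\in G}z(x)\cos(\nu\cdot x),\qquad z\in\mathbb Z^G,\quad\sum_{x\in G}|z(x)|\le9^d\delta m .$$
The bound for $|H|$ follows from (A.6).

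Let $\|u\|_T\le\delta$ and $w=V*u$. By (A.1) and (A.2),
$$\Phi u(\nu)=\frac1M\sum_{x\in G}w(x)\cos(\nu\cdot x),\qquad\frac1M\sum_{x\in G}|w(x)|\le3^d\delta .$$
Round $w(x)$ toward zero to an integer $z(x)$. Then $|z|\le|w|$, so $h_z\in H$. Moreover, $|w-z|\le\min(1,|w|)$, so $(w-z)^2\le|w|$. The exponentials $e^{i\nu\cdot x}$, $\nu\in\Lambda$, are orthonormal for the uniform probability measure on $G$. Bessel's inequality gives
$$\sum_{\nu\in\Lambda}\big(\Phi u(\nu)-h_z(\nu)\big)^2\le\frac1M\sum_{x\in G}\big(w(x)-z(x)\big)^2\le3^d\delta.\qquad∎$$

The quantity
$$\gamma(\delta)=\delta^{-(9^d+3^d+6d+1)\delta}\,(1+\delta)^2\Big(\frac{1+\delta}{1-\delta}\Big)^{3^d}$$
tends to $1$ as $\delta\to0$. From now on, we fix $\delta=\delta(d)\in(0,1)$ with $\gamma(\delta)<2$, and we tie $N$ to $s$ by
$$N=\lceil s/\delta\rceil,\qquad\text{so that}\qquad sN^{d-1}\le\delta m.\tag{4}$$

**Lemma 4.** *Under condition (4), there is a vector $\varepsilon\in\{-1,1\}^\Lambda$ such that*
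$$m^{-1/2}\varepsilon\ne\Phi g+\Phi u\qquad\text{whenever } g\in Z_s\text{ and }\|u\|_T\le\delta .$$

**Proof.** Suppose that a sign vector $\varepsilon$ has a representation $m^{-1/2}\varepsilon=\Phi g+\Phi u$ of this kind. Choose $h\in H$ for $u$ by Lemma 3, and $Q$ for $g$ by Lemma 2. Put $y=\Phi g+h$, so that $m^{-1/2}\varepsilon-y=\Phi u-h$.

Each $\nu$ with $\operatorname{sgn}y(\nu)\ne\varepsilon_\nu$ contributes at least $1/m$ to the sum in (3). Hence there are at most $3^d\delta m$ such points. Next, $\operatorname{sgn}(Qy)$ differs from $\operatorname{sgn}y$ at no more than $\delta m$ points, and
$$Qy=Q\,\Phi g+hQ\in E_h:=\mathcal B+h\mathcal B .$$
The linear space $E_h$ depends only on $h$, and $\dim E_h\le6d\delta m$ by (4).

Thus $\varepsilon$ is obtained by choosing $h\in H$, choosing a vector in $\operatorname{sgn}E_h$, and reversing at most $(3^d+1)\delta m$ of its signs. By Lemma 3, (A.5), and (A.6), the number of vectors that can be obtained in this way is at most
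$$|H|\cdot\delta^{-6d\delta m}(1+\delta)^m\cdot\delta^{-(3^d+1)\delta m}(1+\delta)^m\le\gamma(\delta)^m<2^m .$$
So some sign vector has no such representation. ∎

## 4. Approximation of Trigonometric Polynomials by the Class $Z_s$

**Lemma 5.** *Under condition (4), there is a real trigonometric polynomial $F$, of degree less than $2N$ in each variable, such that*
$$\sup|F|\le4\cdot3^d/\delta\qquad\text{and}\qquad\|F-g\|_T>\delta/2\quad\text{for all }g\in Z_s .$$

**Proof.** Take $\varepsilon$ from Lemma 4 and put
$$\psi(x)=2m^{-1/2}\sum_{\nu\in\Lambda}\varepsilon_\nu\cos(\nu\cdot x).$$
Then $\Phi\psi=m^{-1/2}\varepsilon$ and $\|\psi^2\|_T=2$. Let $\psi_0$ equal $\psi$ where $|\psi|\le4/\delta$, and zero elsewhere. Since $|\psi-\psi_0|\le\delta\psi^2/4$, we have $\|\psi-\psi_0\|_T\le\delta/2$.

Set $F=V*\psi_0$. By (A.1) and (A.2), this polynomial has the required degree and size, and $\Phi F=\Phi\psi_0$. Suppose that $\|F-g\|_T\le\delta/2$ for some $g\in Z_s$. Then the function $u=(\psi-\psi_0)+(F-g)$ satisfies
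$$\|u\|_T\le\delta,\qquad\Phi g+\Phi u=\Phi\psi=m^{-1/2}\varepsilon,$$
contrary to the choice of $\varepsilon$. ∎

**Proof of Theorem 2.** Put $\kappa=2\pi\sqrt d$ and $f(x)=c_1N^{-r}F(\kappa x)$. By Bernstein's inequality (A.3),
$$\sup|\mathcal D^\rho f|\le c\,c_1N^{|\rho|-r},\qquad|\rho|\le r+1.\tag{5}$$
For integer $r$, it follows that $f\in W_p^r$ if the constant $c_1$ is small enough.

The same is true for $r=l+\theta$. Indeed, for $|\rho|=l$, estimate (5) gives
$$|\mathcal D^\rho f(x)-\mathcal D^\rho f(y)|\le c\,c_1N^{-\theta}\min(1,N|x-y|).$$
This bounds the Hölder seminorm, because $\min(1,t)\le t^\theta$. For $p<\infty$, it bounds the Slobodetskii seminorm, because
$$\int_{\mathbb R^d}N^{-\theta p}\min(1,N|z|)^p\,|z|^{-d-\theta p}\,dz$$
is finite and does not depend on $N$.

If $g\in Z_s$, then $g_1(x)=c_1^{-1}N^rg(x/\kappa)$ also belongs to $Z_s$. The cube $\kappa^{-1}T=[0,d^{-1/2}]^d$ is contained in $B^d$. Lemma 5 and (4) now give
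$$\|f-g\|_1\ge d^{-d/2}c_1N^{-r}\|F-g_1\|_T\ge cs^{-r}.\qquad∎$$

## 5. Proof of Theorem 1

Given $n\ge1$, choose $s\ge1$ with $n_{s-1}\le n<n_s$. Then $s\asymp n^{1/(d-1)}$. Hölder's inequality, Lemma 1(a), and Theorem 2 give
$$e(W_p^r,R_n)_q\ge c\,e(W_p^r,R_n)_1\ge c\,e(W_p^r,Z_s)_1\ge c_2s^{-r}.$$
Since $q\le p$, Lemma 1(b), Hölder's inequality, and Jackson's inequality (A.7) give
$$e(W_p^r,R_n)_q\le e(W_p^r,\mathcal P_{s-1}^d)_q\le c\,e(W_p^r,\mathcal P_{s-1}^d)_p\le c_3s^{-r}.$$
These two estimates prove the theorem. ∎

**Remark.** Theorem 2 also gives the lower bound $cn^{-r/(d-\ell)}$ of [2] for sums $\sum_{k=1}^n\varphi_k(A_kx)$, where the $A_k$ are $\ell\times d$ matrices of rank $\ell<d$ and $\varphi_k\in L_{1,\mathrm{loc}}(\mathbb R^\ell)$. As in Lemma 1(a), the profiles may be assumed smooth. The operator $P(\mathcal D)$ annihilates $\varphi_k(A_kx)$ if the form $P$ vanishes on the row space of $A_k$. For forms of degree $s$, this imposes $\binom{s+\ell-1}{\ell-1}$ linear conditions, and $n\binom{s+\ell-1}{\ell-1}<n_s$ for $s=\lceil d\,n^{1/(d-\ell)}\rceil$.

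## 6. Appendix

**The de la Vallée-Poussin Kernel.** The Fejér kernel $K_N(t)=\sum_{|l|<N}(1-|l|/N)e^{ilt}$ is nonnegative. Define
$$V(x)=\prod_{j=1}^d\big(2K_{2N}(x_j)-K_N(x_j)\big),\qquad (V*u)(x)=\frac1{(2\pi)^d}\int_TV(x-y)u(y)\,dy,$$
$$G=\Big\{\frac{2\pi l}{3N}:\ l=0,\dots,3N-1\Big\}^d,\qquad M=|G|=3^dm .$$

1. The kernel $V$ has degree less than $2N$ in each variable, and $\hat V=1$ on $\Lambda$. For $\nu\in\Lambda$, the polynomial $(V*u)(x)e^{-i\nu\cdot x}$ has degree less than $3N$ in each variable, so its means over $T$ and over $G$ coincide. Therefore,
$$\hat u(\nu)=\widehat{V*u}(\nu)=\frac1M\sum_{x\in G}(V*u)(x)\,e^{-i\nu\cdot x},\qquad\nu\in\Lambda.\tag{A.1}$$

2. We have $|V(x)|\le\prod_j\big(2K_{2N}(x_j)+K_N(x_j)\big)$. The right-hand side has degree less than $3N$ in each variable, so its mean over $T$ and over every translate of $G$ equals $3^d$. Therefore,
$$\frac1M\sum_{x\in G}|(V*u)(x)|\le3^d\|u\|_T,\qquad\sup|V*u|\le3^d\sup|u|.\tag{A.2}$$

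3. Bernstein's inequality (see [9]) states that a trigonometric polynomial $F$ of degree at most $k$ in each variable satisfies
$$\sup|\mathcal D^\rho F|\le k^{|\rho|}\sup|F|.\tag{A.3}$$

**Counting Estimates.** Here $0<\delta<1$ is arbitrary.

1. A nonzero polynomial $P$ of degree at most $s$ in $d$ variables satisfies the Schwartz–Zippel bound [12]
$$|\{\nu\in\Lambda:\ P(\nu)=0\}|\le sN^{d-1}.\tag{A.4}$$
This is clear for $d=1$. For $d>1$, let $j$ be the degree of $P$ in $\nu_d$. By induction, the coefficient of $\nu_d^j$ vanishes at no more than $(s-j)N^{d-2}$ points $(\nu_1,\dots,\nu_{d-1})$. Above each of them $P$ has at most $N$ zeros, and above every other point it has at most $j$.

2. A linear subspace $E\subset\mathbb R^m$ satisfies the following form of the Schläfli–Cover bound (see [1]):
$$|\operatorname{sgn}E|\le\delta^{-\dim E}(1+\delta)^m.\tag{A.5}$$
We use induction on $m$, the case $m=0$ being trivial. Let $E'$ and $E''$ be the projections of $E$ and of $E\cap\{y_m=0\}$ to the first $m-1$ coordinates. If $y_m\equiv0$ on $E$, then $|\operatorname{sgn}E|=|\operatorname{sgn}E'|$ and we are done. Otherwise, $\dim E''=\dim E-1$. If two vectors of $E$ differ in sign only in the last coordinate, then the segment joining them meets $\{y_m=0\}$, and the other signs are constant along it. Hence
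$$|\operatorname{sgn}E|\le|\operatorname{sgn}E'|+|\operatorname{sgn}E''|\le\big(\delta^{-\dim E}+\delta^{1-\dim E}\big)(1+\delta)^{m-1}.$$

3. For every real $k\ge0$,
$$\Big|\Big\{z\in\{0,1\}^m:\sum_jz_j\le k\Big\}\Big|\le\delta^{-k}(1+\delta)^m,\qquad\Big|\Big\{z\in\mathbb Z^M:\sum_j|z_j|\le k\Big\}\Big|\le\delta^{-k}\Big(\frac{1+\delta}{1-\delta}\Big)^M.\tag{A.6}$$
Indeed, each right-hand side is the sum of $\delta^{\sum_j|z_j|-k}$ over all $z$ in $\{0,1\}^m$ or $\mathbb Z^M$, and every vector being counted contributes at least $1$.

**Jackson's Inequality on the Ball.** For $r>0$, $1\le p\le\infty$, and $s\ge1$,
$$e(W_p^r,\mathcal P_{s-1}^d)_p\le cs^{-r}.\tag{A.7}$$
For integer $r$, this classical estimate is recorded, with an equivalent Sobolev norm, in [2, Proposition 2.5]. For every $r>0$, it reduces to the periodic Jackson theorem [9] in the usual way. Extend $f$, with control of the norm, to a function supported in $[-2,2]^d$ (see [13, 14]), and substitute $x_j=3\cos t_j$. The substitution is nonsingular on the support, so the resulting periodic function has bounded Sobolev norm of order $r$. It is even in each variable. Its trigonometric approximants may therefore be taken even in each variable, and they are then algebraic polynomials in $x$.
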